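\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newenvironment{proofsketch}{\begin{proof}[Proof Sketch]}{\end{proof}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\DS}{\mathrm{DS}}
\newcommand{\SC}{\operatorname{sc}}
\newcommand{\Kt}{K_{\mathrm{tot}}}
\newcommand{\Yc}{Y_{\mathrm{cap}}}
\newcommand{\Em}{E_{\max}}

\begin{document}
\title{Age-Optimal Sampling and Routing without Penalty Ordering: Tight Bounds on the Number of Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transmitter that sends status updates over $N\ge2$ routes, some of them intermittent, must decide when to sample and which route to use while respecting an energy budget. Atasayar, Li, Ar{\i} and Uysal showed that optimal routing needs at most $\binom N2$ thresholds if the expected age penalties of the routes are ordered. This condition can already fail for quadratic age. We remove it and determine the worst-case number of thresholds. We assume a continuous, non-decreasing, non-constant penalty $f$, independent link availability, and delay densities that overlap pairwise and satisfy a moment condition. (i) If the expected penalty curves of any two routes cross at most $m-1$ times, some deterministic optimal policy has at most $\DS_m(N)-1$ thresholds in each availability state and at most $m\binom N2$ in total, where $\DS_m(N)$ is the Davenport--Schinzel number. Each bound is attained for every $m$ and $N$. (ii) For a fixed $f$, the worst-case total over delay laws, availability and energy parameters is exactly $d\binom N2$. Here $d$ is the least order of a homogeneous linear differential equation for $f'$ with constant coefficients and real characteristic roots. If there is no such equation, the total is unbounded even for two routes. (iii) For power, logarithmic and truncated exponential penalties with gamma and log-normal delays, $8N-13$ thresholds per availability state suffice.
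\end{abstract}

\section{Introduction}
\subsection{Background}
The Age of Information (AoI) at a monitor is the time since its newest sample was generated \cite{kaul}. When delays are random, sending as soon as the channel is free need not minimize the average age \cite{wait}. For one route and a non-decreasing age penalty, the transmitter should wait until the expected penalty at the next delivery reaches a critical level \cite{suncyr}.

Satellite--terrestrial networks add a choice among routes that differ in delay, availability and energy cost. Atasayar, Li, Ar{\i} and Uysal studied the joint problem for linear age in \cite{mobihoc}, and for non-linear penalties, intermittent links and an energy budget in \cite{source}. Let $\Psi_r(y)$ be the expected penalty at delivery when a packet enters route $r$ at age $y$. Their \emph{Expected Penalty Ordering} (EPO) condition requires $\Psi_j\ge\Psi_k$ everywhere whenever the mean delay of route $j$ is at least that of route $k$. Under EPO, optimal routing is a monotone step function of the last delay, with at most $\binom N2$ thresholds over all availability states \cite[Theorem~1 and Section~VI]{source}.

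\subsection{Motivation}
Route diversity is of most interest when a route with a small mean delay has a large variance, and this is where EPO tends to fail. One experiment in \cite{source} uses two routes with mean and standard deviation $(5,1)$ and $(1,7.3)$. If these routes are evaluated with the penalty $f(\Delta)=\Delta^2$, then $\Psi_1(y)-\Psi_2(y)=8y-28.29$, which changes sign.

For such cases, \cite{source} observes that $m\binom N2$ thresholds suffice if any two action-value functions cross at most $m$ times, and expects $m$ to be small in practice. It gives no bound on $m$ outside EPO and no lower bound on the number of thresholds. We ask when finitely many thresholds suffice, and how many are then needed.

\subsection{Related Works and Contributions}
All our results assume (A1)--(A3) of Section~\ref{sec:model}.
\begin{itemize}
\item \textbf{Structural Results}: Besides \cite{mobihoc,source}, threshold optimality is known for a fast unreliable channel paired with a slow reliable one \cite{pan}. For several servers and general penalties, \cite{akar} evaluates and searches over policies that give each server one age interval. We bound the number of thresholds of an optimal policy in terms of the crossings of the curves $\Psi_r$, which are known before the control problem is solved (Theorem~\ref{th:main}). EPO is a case with no crossing. In that case we also lower the bound $\binom N2$ as soon as three routes are persistent. Our policy meets the energy budget deterministically, whereas the algorithm of \cite{source} randomizes between two policies.

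\item \textbf{Tightness}: Davenport--Schinzel sequences are the classical tool for counting the pieces of a minimum of functions \cite{ds,sa}. We show that every such sequence occurs within the optimal routing of a system with the matching number of crossings. Each bound of Theorem~\ref{th:main} is attained with the truncated exponential penalty of \cite{source} and no energy constraint (Theorem~\ref{th:tight}).

\item \textbf{Classification of Penalties}: For each penalty we find the exact worst-case total number of thresholds (Theorem~\ref{th:order}). The link between few preference reversals and exponential polynomials goes back to Bell's one-switch utility functions \cite{bell}; see also \cite{abbas}. That work compares fixed lotteries. Here the comparison also involves continuation values and an energy price, which depend on the optimal policy.

\item \textbf{Satellite--Terrestrial Routes}: For the gamma and log-normal delays of \cite{source} and several standard penalties, we confirm the expectation stated there: $m\le3$, and the number of thresholds per state is at most linear in $N$ (Theorem~\ref{th:practical}). The tool is the variation-diminishing method of total positivity \cite{karlin}.
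\end{itemize}
The waiting rule used below is that of \cite{suncyr,source}. The reduction of the optimality equation to $N$ unknowns, and the formula for the slope of an action-value function, are taken from \cite{source}.

\section{System Model}\label{sec:model}
We use the model of \cite{source}, with routes $\cN=\{1,\dots,N\}$, $N\ge2$, and one packet in transit at a time.

\subsection{Persistent and Intermittent Links}
When packet $i$ is delivered, the transmitter observes its delay $Y_i$, which is the current age, and the set $\cR_i$ of available routes. Route $k$ is available with probability $p_k\in(0,1]$, independently of the other routes, of the past and of the delays. A route with $p_k=1$ is \emph{persistent}, and there are $P\ge1$ such routes. The others are \emph{intermittent}. A \emph{state} is a set $\cR\subseteq\cN$ that contains all persistent routes, so every state has positive probability.

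\subsection{Random Delays and Energy Costs}
The transmitter selects $R_i\in\cR_i$, waits for a time $Z_i\ge0$, and sends a new sample on route $R_i$. Given the past, the delay $Y_{i+1}$ has law $Q_{R_i}$. The initial age $Y_0$ is a constant. We write $Y^{(r)}$ for a variable with law $Q_r$, $\mu_r$ for its mean, and $\bar Q_r(u)=\Pr(Y^{(r)}>u)$. The update consumes energy $C_s+G_{R_i}Y_{i+1}$, where $C_s>0$ and $G_r\ge0$. Its mean on route $r$ is $e_r=C_s+G_r\mu_r>0$.

\subsection{Non-linear Age}
An age $\Delta$ incurs penalty at rate $f(\Delta)$. Put $F(t)=\int_0^tf$. We assume the following throughout.
\begin{itemize}
\item[(A1)] $f:[0,\infty)\to[0,\infty)$ is continuous, non-decreasing and non-constant.
\item[(A2)] Each $Q_r$ has a density $q_r$, and $\omega\triangleq\min_{j,k}\int\min(q_j,q_k)>0$.
\item[(A3)] $\iint F(t+u+v)\,Q_j(du)\,Q_k(dv)<\infty$ for all $t\ge0$ and $j,k\in\cN$.
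\end{itemize}
The overlap condition (A2) takes the place of the infinite-support assumption of \cite{source}. It holds whenever each density is positive on a half-line, and it also allows bounded delays. By (A1) and (A3), the means $\mu_r$ are finite, and
\[
\Psi_r(y)\triangleq\E f(y+Y^{(r)})
\]
is finite, continuous and non-decreasing.

\section{Problem Formulation}
We optimize over all causal policies with $\E Z_i<\infty$. The criterion is that of \cite[Problem~2]{source}.

\begin{problem}[Average Age Penalty under an Energy Budget]\label{prob}
Given $\Em\in(0,\infty]$, find
\begin{align*}
\lambda^\star=\inf\ &\limsup_{n\to\infty}\frac{\sum_{i<n}\E[F(Y_i+Z_i+Y_{i+1})-F(Y_i)]}{\sum_{i<n}\E[Z_i+Y_{i+1}]}\\
\text{s.t. }\ &\limsup_{n\to\infty}\frac{\sum_{i<n}\E[C_s+G_{R_i}Y_{i+1}]}{\sum_{i<n}\E[Z_i+Y_{i+1}]}\le\Em .
\end{align*}
\end{problem}

\subsection{Reformulation}
Let $X_i=Y_i+Z_i$ be the age at sampling, and put
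\[
\Gamma_r(x)=\int_0^x\Psi_r=\E\big[F(x+Y^{(r)})-F(Y^{(r)})\big].
\]
The sequences $\E F(Y_n)$ and $\E Y_n$ are bounded, and $\sum_{i<n}\E X_i\ge(n-1)\min_r\mu_r\to\infty$. After telescoping, the objective and the \emph{energy rate} in Problem~\ref{prob} therefore become
\begin{equation}\label{eq:ratios}
\limsup_n\frac{\sum_{i<n}\E\,\Gamma_{R_i}(X_i)}{\sum_{i<n}\E X_i}
\qquad\text{and}\qquad
\limsup_n\frac{\sum_{i<n}\E\,e_{R_i}}{\sum_{i<n}\E X_i}.
\end{equation}

\subsection{Lagrangian Techniques}
Let $\Theta=\{\theta\ge0:\theta\le f(t)\text{ for some }t\}$. For $\theta\in\Theta$, the minimizers of the convex function $\Gamma_r(x)-\theta x$ over $x\ge0$ form a non-empty closed interval $B_r(\theta)$. Define
\[
A_r=\int_0^\infty(\theta-\Psi_r)^+,\qquad \Phi_r(y)=\int_0^y(\Psi_r-\theta)^+ .
\]
Then
\begin{equation}\label{eq:inner}
\min_{x\ge y}\{\Gamma_r(x)-\theta x\}=\Phi_r(y)-A_r ,
\end{equation}
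and the minimum is attained at $x=\max(y,\beta_r)$ for any $\beta_r\in B_r(\theta)$. Given offsets $b\in\mathbb R^N$, define the \emph{index} of route $r$ and the least available index by
\[
I_r(y)=b_r+\Phi_r(y),\qquad U(y,\cR)=\min_{k\in\cR}I_k(y).
\]
With an energy price $c$, the optimality equations are
\begin{equation}\label{eq:acoe}
b_r=(Tb)_r\triangleq c\,e_r-A_r+\E\,U(Y^{(r)},\cR),\qquad r\in\cN,
\end{equation}
where $\cR$ is a random state independent of $Y^{(r)}$.

A stationary policy is \emph{greedy} if it always selects an available route of least index, possibly at random, and waits $Z_i=(\beta_{R_i}-Y_i)^+$ for fixed \emph{targets} $\beta_r\in B_r(\theta)$. When $\Em=\infty$ we take $c=0$ and read $c\Em$ as $0$.

\begin{lemma}\label{lem:verify}
Let $\theta\in\Theta$, $c\ge0$ and $b$ solve \eqref{eq:acoe}. Suppose that a greedy policy is feasible, and that its energy rate equals $\Em$ if $c>0$.
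\begin{enumerate}
\item This policy is optimal, and $\theta=\lambda^\star+c\Em$.
\item If all $q_r$ are positive on an interval $J$, then every optimal deterministic stationary policy selects an available route of least index, in every state and for almost every $y\in J$.
\end{enumerate}
\end{lemma}
\begin{proof} See Appendix~\ref{app:verify}. \end{proof}

\begin{lemma}\label{lem:solve}
For every $x_0\ge0$ there are $\theta_0\le\theta_1$ in $\Theta$, with $\theta_1\ge\max_r\Psi_r(x_0)$, and continuous functions $c(\theta)\ge0$ and $b(\theta)$ on $[\theta_0,\theta_1]$ that solve \eqref{eq:acoe} and satisfy $c(\theta_0)=0$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:solve}. \end{proof}

\section{Main Results}
Consider a deterministic stationary policy. A point $\tau>0$ is a \emph{threshold in state $\cR$} if there is no neighborhood of $\tau$ on which the route selected in that state is almost everywhere constant. Let $K(\cR)$ be the number of these points. Let $\Kt$ be the number of points that are thresholds in at least one state.

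For a real function $g$, the number of sign changes $\SC(g)$ is the supremum of all $n$ for which there are $y_0<\dots<y_n$ with $g(y_{i-1})g(y_i)<0$ for $1\le i\le n$. Put
\[
m_{jk}=1+\SC(\Psi_j-\Psi_k).
\]
Under EPO, $m_{jk}=1$ for all pairs.

A \emph{Davenport--Schinzel sequence of order $m$} is a word with no two equal adjacent letters and no alternating subsequence $j,k,j,k,\dots$ of length $m+2$. Its maximum length over $N$ letters is $\DS_m(N)$. One has $\DS_1(N)=N$ and $\DS_2(N)=2N-1$ \cite{ds}. The ratio $\DS_3(N)/N$ grows like the inverse Ackermann function \cite{hs}, and $\DS_m(N)=N^{1+o(1)}$ for each fixed $m$; see \cite{pettie} for sharp estimates. Finally, set
\[
V(N,P)=\binom{N-P}{2}+\min(2,P)\,(N-P)+P-1 .
\]
This equals $\binom N2$ for $P\le2$, is strictly smaller for $P\ge3$, and equals $N-1$ for $P=N$.

\subsection{Structural Results of Optimal Policies}
\begin{theorem}\label{th:main}
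Under (A1)--(A3), there are a solution $(\theta,c,b)$ of \eqref{eq:acoe}, with $c\ge0$ and $\theta=\lambda^\star+c\Em$, and a deterministic stationary optimal policy with the following structure.
\begin{enumerate}
\item \underline{Optimal Sampling and Routing:} The policy selects an available route $R_i$ of least index $I_r(Y_i)$ and waits $Z_i=(\beta_{R_i}-Y_i)^+$, where $\beta_r\in B_r(\theta)$.
\item \underline{Number of Thresholds:} Suppose that $m_{jk}\le m<\infty$ for all pairs. Then the policy selects the first available route in a priority list that depends only on $Y_i$. As $Y_i$ grows, routes $j$ and $k$ change their relative order at most $m_{jk}$ times. Moreover,
\[
K(\cR)\le\DS_m(|\cR|)-1\quad\text{for every state }\cR,\qquad \Kt\le m\binom N2 .
\]
\item \underline{Ordered Case:} If $m=1$, the policy moves only toward routes with a lower or equal curve $\Psi_r$ as $Y_i$ grows, and $\Kt\le V(N,P)$.
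\end{enumerate}
\end{theorem}
\begin{proofsketch}
The difference $I_j-I_k$ is monotone between sign changes of $\Psi_j-\Psi_k$. It can vanish on a whole interval, and the energy budget then restricts how ties may be broken. We define a class of priority lists that obey the pairwise bounds. This class is closed under limits, and its greedy members are connected to each other. An intermediate value argument then meets the budget within the class. The full proof is in Section~\ref{sec:upper}.
\end{proofsketch}

\subsection{Tightness of the Bounds}
The experiments of \cite{source} use the truncated exponential penalty
\begin{equation}\label{eq:trunc}
f(\Delta)=a\big(e^{\alpha\min(\Delta,\Yc)}-1\big),\qquad a,\alpha,\Yc>0 .
\end{equation}

\begin{theorem}\label{th:tight}
Let $f$ be given by \eqref{eq:trunc} and let $\Em=\infty$. Fix $m\ge1$, $N\ge2$ and the availability probabilities. For each of the inequalities
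\[
K(\cN)\ge\DS_m(N)-1,\qquad \Kt\ge m\,V(N,P),
\]
there are delay laws satisfying (A2), (A3) and $\max m_{jk}\le m$ under which every optimal deterministic stationary policy satisfies that inequality. Any two of their distribution functions cross at most $m-1$ times on $(0,\Yc)$.
\end{theorem}
\begin{proof} See Section~\ref{sec:tight}. \end{proof}

Thus the bound per state and the bound for the ordered case are exact for every $P$. The bound $m\binom N2$ is exact for $P\le2$.

\subsection{Bounds in Terms of the Penalty Alone}
Define the \emph{order} $d(f)$ as the least $d$ such that $f$ is smooth on $(0,\infty)$ and
\begin{equation}\label{eq:ode}
\Big(\frac{d}{dt}-\zeta_1\Big)\cdots\Big(\frac{d}{dt}-\zeta_d\Big)f'=0
\end{equation}
for some real $\zeta_1,\dots,\zeta_d$. Put $d(f)=\infty$ if there is no such equation. A polynomial of degree $d$ has order $d$, and so does a constant plus a combination of $d$ distinct non-constant real exponentials. Non-integer powers, $\log(1+\Delta)$ and \eqref{eq:trunc} have infinite order.

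\begin{theorem}\label{th:order}
Fix $f$ satisfying (A1), $N\ge2$ and the availability probabilities.
\begin{enumerate}
\item For all delay laws satisfying (A2) and (A3), $m_{jk}\le d(f)$.
\item For every integer $n$ with $1\le n\le d(f)$, there are such delay laws, energy costs and a budget under which every optimal deterministic stationary policy has $\Kt\ge n\,V(N,P)$.
\end{enumerate}
Hence, for $P\le2$, the worst-case number of thresholds needed in total is exactly $d(f)\binom N2$. For every $P$, it is finite if and only if $d(f)<\infty$.
\end{theorem}
\begin{proof} See Section~\ref{sec:order}. \end{proof}

\begin{remark}[Quadratic Age]
The penalty $f(\Delta)=\Delta^2$ is named in \cite{source} as a case outside its routing theorem. By Theorems~\ref{th:main} and~\ref{th:order}, its worst case is exactly $N(N-1)$ thresholds in total (take $P=1$) and exactly $2N-2$ thresholds in one state (take $P=N$).
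\end{remark}

\section{Numerical Solutions}
The indices are determined by $\theta$ and the $N$ offsets. For fixed $(\theta,c)$, the offsets are computed by the iteration $b\leftarrow Tb-(Tb)_1\mathbf 1$, which is of the same type as the inner loop of \textsc{Bisec-ReaVI} \cite{source}. Appendix~\ref{app:solve} shows that it is a contraction with factor $1-\omega$. It is not necessary to enumerate the availability states. If the routes are sorted so that $I_{r_1}(y)\le\dots\le I_{r_N}(y)$, then
\[
\E\,U(y,\cR)=\sum_{i=1}^N I_{r_i}(y)\,p_{r_i}\prod_{l<i}(1-p_{r_l}).
\]

\section{Proof of Optimal Threshold Structures}\label{sec:upper}
\subsection{Meeting the Energy Budget}
Apply Lemma~\ref{lem:solve} with $x_0=\max_re_r/\Em$. Choose $x_1\ge x_0$ with $f(x_1)\ge\theta_1$, and restrict the targets to $B_r(\theta)\cap[0,x_1]$. Since $\Psi_r(x_1)\ge\theta_1$, these sets are non-empty compact intervals. Their graph in $\theta$ is closed, because a limit of minimizers is a minimizer.

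A \emph{routing kernel} gives the probability $\kappa_r(y,\cR)$ of selecting route $r$. We equip kernels with weak$^*$ convergence in $L^\infty[0,\infty)$ for each $r$ and $\cR$. A kernel is \emph{$\theta$-greedy} if it uses only available routes of least index for $(\theta,b(\theta))$.

\begin{lemma}\label{lem:budget}
For each $\theta\in[\theta_0,\theta_1]$, let $\mathcal K(\theta)$ be a non-empty path-connected set of $\theta$-greedy kernels. Suppose that whenever $\theta^n\to\theta$ and $\kappa^n\in\mathcal K(\theta^n)$, a subsequence of $\kappa^n$ converges to a member of $\mathcal K(\theta)$. Then, for some $\theta$, a kernel in $\mathcal K(\theta)$ and suitable targets satisfy the hypotheses of Lemma~\ref{lem:verify}.
\end{lemma}
\begin{proof}
If $\Em=\infty$, take $\theta=\theta_0$. Let $\Em<\infty$. Under a kernel $\kappa$, the routes $R_i$ form a Markov chain with transition probabilities $\E\,\kappa_r(Y^{(j)},\cR)$ from $j$ to $r$. By (A2), any two rows are within total variation distance $1-\omega$. The chain therefore converges to a unique stationary law $\pi$, which is continuous in the transition matrix. Consider the energy slack
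\begin{equation}\label{eq:slack}
\sigma(\kappa,\beta)=\sum_{j,r}\pi_j\,\E\Big[\kappa_r(Y^{(j)},\cR)\big(\Em\max(Y^{(j)},\beta_r)-e_r\big)\Big].
\end{equation}
It is jointly continuous, since $\beta_r\mapsto\max(y,\beta_r)q_j(y)$ is continuous in $L^1$. By \eqref{eq:ratios}, the policy is feasible if $\sigma\ge0$, and its energy rate is $\Em$ if $\sigma=0$.

For fixed $\theta$, the values of $\sigma$ over $\mathcal K(\theta)$ and the allowed targets form an interval. Let $\Theta_+$ be the set of $\theta$ for which this interval contains a non-negative number, and $\Theta_-$ the set for which it contains a non-positive number. Both sets are closed by the subsequence hypothesis, and they cover $[\theta_0,\theta_1]$. Since $\Psi_r(x_0)\le\theta_1\le\Psi_r(x_1)$, the targets at $\theta_1$ can all be chosen in $[x_0,x_1]$. This gives $\sigma\ge0$, so $\theta_1\in\Theta_+$.

If $\theta_0\in\Theta_+$, we are done because $c(\theta_0)=0$. Otherwise both closed sets are non-empty, so they intersect. At a common point, the value $\sigma=0$ is attained.
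\end{proof}

To prove part~1 of Theorem~\ref{th:main}, let $\mathcal K(\theta)$ consist of all $\theta$-greedy kernels. This set is convex, and any sequence of kernels has a weak$^*$ convergent subsequence. The indices converge locally uniformly as $\theta^n\to\theta$. Hence the identities $\int_0^t\kappa_r\,(I_r-U)\,dy=0$ pass to the limit, and the limit is greedy after a change on a null set. Lemmas~\ref{lem:budget} and~\ref{lem:verify} give an optimal greedy policy.

We remove its randomization with the theorem of Dvoretzky, Wald and Wolfowitz \cite{dww}. It states that, for finitely many finite atomless measures and measurable functions $\kappa_r\ge0$ with sum $1$, there is a measurable partition $(S_r)$ such that $\nu(S_r)=\int\kappa_r\,d\nu$ for each $r$ and each of the measures $\nu$. Apply it in each state $\cR$ to
\[
Q_j(dy),\qquad \max(y,\beta_r)\,Q_j(dy),\qquad \mathbf 1\{I_r(y)>U(y,\cR)\}\,Q_j(dy),\qquad j\in\cN,\ r\in\cR .
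\]
The resulting deterministic rule has the same transition matrix and the same slack \eqref{eq:slack}. It is greedy outside a set that is null for every $Q_j$, and we correct it on that set. This proves part~1.

\subsection{Regular Priority Lists}
The partition above gives no control of the thresholds. When all $m_{jk}$ are finite, we apply Lemma~\ref{lem:budget} to a smaller class.

\begin{lemma}\label{lem:ref}
If all $m_{jk}$ are finite, there are strict total orders $\lhd_y$ on $\cN$, $y\ge0$, such that $k\lhd_yj$ implies $\Psi_k(y)\le\Psi_j(y)$, and the relative order of $j$ and $k$ changes at most $m_{jk}-1$ times.
\end{lemma}
\begin{proof} See Appendix~\ref{app:ref}. \end{proof}

These reference orders do not depend on $\theta$ or $b$. A \emph{list} is a family of strict total orders $\prec_y$, $y\ge0$. Its kernel selects the first available route. A list is \emph{sorted} if $k\prec_yj$ implies $I_k(y)\le I_j(y)$. It is \emph{regular} if, for all $j,k$ and $y<y'$,
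\begin{equation}\label{eq:regular}
k\prec_yj\ \text{ and }\ k\lhd_tj\text{ for all }t\in[y,y']\quad\Longrightarrow\quad k\prec_{y'}j .
\end{equation}

\begin{lemma}\label{lem:lists}
In a regular list, $j$ and $k$ change their relative order at most $m_{jk}$ times. The kernels of the regular lists that are sorted for $(\theta,b(\theta))$ satisfy the hypotheses of Lemma~\ref{lem:budget}.
\end{lemma}
\begin{proof}
Suppose that the order of the pair alternates at $y_0<\dots<y_n$. By \eqref{eq:regular}, each interval $[y_{i-1},y_i]$ contains a point $z_i$ at which $\lhd_{z_i}$ orders the pair as $\prec_{y_i}$ does. The reference order then alternates at $z_1\le\dots\le z_n$, so $n-1\le m_{jk}-1$.

\emph{Existence and connectedness.} Let $\prec^*_y$ order the routes by index and break ties by $\lhd_y$. If $k\lhd_tj$ throughout $[y,y']$, then $I_k-I_j$ is non-increasing there, because its derivative is $(\Psi_k-\theta)^+-(\Psi_j-\theta)^+\le0$. Consequently, for every sorted list $\prec$,
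\begin{equation}\label{eq:star}
k\prec_yj\ \text{ and }\ k\lhd_tj\text{ for all }t\in[y,y']\quad\Longrightarrow\quad k\prec^*_{y'}j .
\end{equation}
In particular, $\prec^*$ is regular and sorted. Given a regular sorted list $\prec$ and $s\in[0,\infty]$, use $\prec_y$ for $y<s$ and $\prec^*_y$ for $y\ge s$. This list is sorted, and \eqref{eq:star} shows that it is regular. Its kernel is weak$^*$ continuous in $s$, so it joins the kernel of $\prec$ to that of $\prec^*$.

\emph{Limits.} For regular lists $\prec^n$, the functions $y\mapsto\mathbf 1\{k\prec^n_yj\}$ have variation at most $m_{jk}$. By Helly's selection theorem, along a subsequence they converge at every $y$ and for every pair. At each $y$ the orders are then eventually constant, so the limit is a list and satisfies \eqref{eq:regular}. It is sorted because the indices are continuous in $\theta$. The kernels converge pointwise, and hence weak$^*$.
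\end{proof}

Lemmas~\ref{lem:verify}, \ref{lem:budget} and~\ref{lem:lists} give an optimal policy defined by a regular sorted list. It is deterministic and has the form stated in part~1.

\subsection{Counting Thresholds}
Every threshold is a point at which some pair changes order. Hence $\Kt\le\sum_{j<k}m_{jk}\le m\binom N2$. In a state $\cR$, write down the routes selected on the $K(\cR)+1$ intervals between thresholds. Adjacent letters differ. An alternation of $j$ and $k$ of length $m+2$ would require $m+1$ changes of their order. The word is therefore a Davenport--Schinzel sequence of order $m$, which proves part~2.

If $m=1$, the reference order is constant, and \eqref{eq:regular} gives the monotonicity in part~3. In every state, the selected route is determined by three pieces of information.
\begin{itemize}
\item The first persistent route in the list. It changes at most $P-1$ times.
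\item The order of the intermittent routes. It changes at no more than $\binom{N-P}2$ points.
\item For each intermittent route, whether it precedes all persistent routes. This holds on an intersection of $P$ half-lines, so it changes at no more than $\min(2,P)$ points.
\end{itemize}
The sum is $V(N,P)$. This completes the proof of Theorem~\ref{th:main}.

\section{Proof of the Lower Bounds}
\subsection{Prescribing the Indices}
The offsets in \eqref{eq:acoe} depend on the whole system. We therefore work backwards: we choose the indices first and then find a system in which they are optimal.

Call $\xi>0$ \emph{admissible} if $f(2\xi)>f(\xi)$. For a smooth function $\delta$ with compact support in $(0,\infty)$, put
\[
\psi_\delta(y)=-\int_0^\infty f(y+u)\,\delta'(u)\,du .
\]
Adding $\delta$ to a survival function adds $\psi_\delta$ to the expected penalty. Let $\mathcal W_\xi$ be the vector space of functions $g$ on $[\xi,\infty)$ with $g'=\psi_\delta$ for some $\delta$. It contains the constants.

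\begin{lemma}\label{lem:realize}
Let $\xi$ be admissible, let $g_1,\dots,g_N\in\mathcal W_\xi$ with $g_r'=\psi_{\delta_r}$, and fix the availability probabilities. There are $\varepsilon>0$, delay laws satisfying (A3) with densities positive on $(0,\infty)$, energy costs, a budget, and $(\theta,b)$ such that:
\begin{enumerate}
\item the hypotheses of Lemma~\ref{lem:verify} hold with $c=1$ and $\theta<f(2\xi)$;
\item $\bar Q_j-\bar Q_k=\varepsilon(\delta_j-\delta_k)$, and $I_j-I_k=\varepsilon(g_j-g_k)$ on $[\xi,\infty)$.
\end{enumerate}
In particular, every optimal deterministic stationary policy minimizes $g_r(y)$ over the available routes for almost every $y>\xi$.
\end{lemma}
\begin{proof}
Choose $\theta$ with $\xi^{-1}\int_\xi^{2\xi}f<\theta<f(2\xi)$. We first find a base law $Q_0$, whose associated quantities carry the subscript $0$, such that
\begin{equation}\label{eq:base}
\E\,\Gamma_0(Y^{(0)})<\theta\mu_0,\qquad \Psi_0(\xi)>\theta .
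\end{equation}
The point mass at $\xi$ satisfies both inequalities, and hence so does a continuous density concentrated close to $\xi$. Mix in a small multiple of the density proportional to $e^{-u}/(1+F(3u))$. Since $F(t+u+v)\le F(3t)+F(3u)+F(3v)$, the mixture satisfies (A3), and \eqref{eq:base} persists. Its density $q_0$ is continuous and positive.

Put $q_r=q_0-\varepsilon\delta_r'$. For small $\varepsilon$, this is a density between $q_0/2$ and $2q_0$. We have $\bar Q_r=\bar Q_0+\varepsilon\delta_r$ and $\Psi_r=\Psi_0+\varepsilon\psi_{\delta_r}$. For small $\varepsilon$ we also have $\Psi_r(\xi)>\theta$, and so $\Psi_r>\theta$ on $[\xi,\infty)$. The offsets
\[
b_r=\varepsilon g_r(\xi)+\Phi_0(\xi)-\Phi_r(\xi)
\]
then give $I_r=\Phi_0+\varepsilon g_r$ on $[\xi,\infty)$. Now define
\begin{equation}\label{eq:er}
e_r=b_r+A_r-\E\,U(Y^{(r)},\cR),
\end{equation}
so that \eqref{eq:acoe} holds with $c=1$.

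It remains to check that $e_r>0$. There is a constant $C$ with $|\Phi_r(y)-\Phi_0(y)|\le\varepsilon CF(y+C)$, and this bound is $Q_0$-integrable. As $\varepsilon\to0$, we therefore have $b_r\to0$, $A_r\to A_0$ and
\[
e_r\to A_0-\E\,\Phi_0(Y^{(0)})\ge\theta\mu_0-\E\,\Gamma_0(Y^{(0)})>0,
\]
by \eqref{eq:inner} and \eqref{eq:base}. Fix $\varepsilon$ with all $e_r>0$. Take $C_s=\frac12\min_re_r$ and $G_r=(e_r-C_s)/\mu_r$, and let $\Em$ be the energy rate of any greedy policy.
\end{proof}

One oscillating member of $\mathcal W_\xi$ is enough to force many thresholds.

\begin{lemma}\label{lem:lines}
Let $\xi$ be admissible, and let $w\in\mathcal W_\xi$ take non-zero values of alternating sign at points $\xi<z_0<\dots<z_n$. There are affine functions $g_1,\dots,g_N$ of $w$ with the following property. Any deterministic stationary policy that minimizes $g_r(y)$ over the available routes for almost every $y\in(z_0,z_n)$ has $\Kt\ge n\,V(N,P)$.
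\end{lemma}
\begin{proof} See Appendix~\ref{app:lines}. \end{proof}

\subsection{Proof of Theorem~\ref{th:tight}}\label{sec:tight}
Take $\xi=\Yc/2$, which is admissible. Let $s_1,\dots,s_L$ be a Davenport--Schinzel sequence of order $m$ that uses all letters of $\cN$. A longest one does so, since an unused letter could be appended. Let $t_r$ be the first position of the letter $r$, and define
\[
\nu_\ell(r)=\begin{cases}t_r,&\ell<t_r,\\ \max\{i\le\ell:s_i=r\},&\ell\ge t_r.\end{cases}
\]
We claim that $\nu_\ell(k)-\nu_\ell(j)$ changes sign at most $m-1$ times as $\ell$ increases. Suppose that $t_j<t_k$. The difference is positive for all $\ell\le t_k$. Afterwards, its sign records which of the two letters appeared last. The restriction of the word to $\{j,k\}$ has at most $m+1$ runs, and the sign changes only at the start of the third and later runs. This proves the claim. The saving at a first appearance is familiar from envelopes of partially defined functions \cite{sa}. Here it will be supplied by the offsets.

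\emph{Realizing the word.} Choose $\Yc=y_0>y_1>\dots>y_L>\xi$. Let $\chi_\ell\ge0$ be a non-zero smooth function with compact support in $(\Yc-y_{\ell-1},\Yc-y_\ell)$. The function $\psi_{\chi_\ell}(y)=\int f'(y+u)\chi_\ell(u)\,du$ is continuous and non-negative. It vanishes for $y\ge y_{\ell-1}$ and is positive at $y_\ell$. Hence $H_\ell(y)=\int_y^\infty\psi_{\chi_\ell}$ satisfies $H_\ell(y_i)=0$ for $i<\ell$ and $H_\ell(y_\ell)>0$. For $M>1$, put
\[
\delta_r=\sum_{\ell=1}^LM^\ell\nu_\ell(r)\chi_\ell,\qquad
g_r=M^{t_r-1/2}-\sum_{\ell=1}^LM^\ell\nu_\ell(r)H_\ell .
\]
Then $g_r'=\psi_{\delta_r}$. The supports of the $\chi_\ell$ are disjoint and ordered, so the claim gives $\SC(\delta_j-\delta_k)\le m-1$. As $M\to\infty$,
\[
M^{-\ell}g_r(y_\ell)\to\begin{cases}+\infty,&t_r>\ell,\\-\nu_\ell(r)H_\ell(y_\ell),&t_r\le\ell.\end{cases}
\]
Among the letters with $t_r\le\ell$, the value $\nu_\ell(r)$ is largest only for $r=s_\ell$. Thus, for large $M$, route $s_\ell$ is the unique minimizer of $g_r$ near $y_\ell$, for every $\ell$. Lemma~\ref{lem:realize} now forces $L-1$ thresholds in $(\xi,\Yc)$ in state $\cN$. A longest word gives $K(\cN)\ge\DS_m(N)-1$.

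\emph{The total count.} Apply the same construction to the two-letter word $1,2,1,\dots$ of length $m+1$. The difference $w=g_1-g_2$ alternates in sign at $m+1$ points of $(\xi,\Yc)$, and $w'=\psi_\delta$ with $\SC(\delta)\le m-1$. Lemmas~\ref{lem:lines} and~\ref{lem:realize} give a system with $\Kt\ge mV(N,P)$ in which every $\bar Q_j-\bar Q_k$ is a multiple of $\delta$.

In both systems the distribution functions cross at most $m-1$ times. Hence $m_{jk}\le m$ by Lemma~\ref{lem:vd} below, whose proof is independent of this section.

\emph{Removing the energy constraint.} Replace each delay $Y^{(r)}$ by $Y^{(r)}+\tau_r\mathbf 1\{Y^{(r)}>\Yc\}$ with $\tau_r>0$, and keep $\theta$ and $b$. Since $f$ is constant beyond $\Yc$, the functions $\Psi_r$ and the indices do not change. On $[\Yc,\infty)$, the function $U(\cdot,\cR)$ is affine with slope $f(\Yc)-\theta>0$. Therefore $\E\,U(Y^{(r)},\cR)$ increases by $\tau_r(f(\Yc)-\theta)\bar Q_r(\Yc)$. Choose $\tau_r$ so that this increase equals the number $e_r$ in \eqref{eq:er}. Then \eqref{eq:acoe} holds with $c=0$.

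The new laws satisfy (A2) and (A3), and their densities on $(0,\Yc)$ are unchanged. Lemma~\ref{lem:verify}, with $\Em=\infty$ and $J=(0,\Yc)$, forces the same thresholds. This completes the proof.

\subsection{Proof of Theorem~\ref{th:order}}\label{sec:order}
Let $d=d(f)<\infty$, and let $\mathcal S$ be the kernel of the differential operator in \eqref{eq:ode}. This space is finite-dimensional and translation invariant, so it contains $f(\cdot+u)-f=\int_0^uf'(\cdot+v)\,dv$ for every $u\ge0$. Coordinates on $\mathcal S$ are finite combinations of point evaluations. We may therefore take expectations in $u$, which gives $\Psi_j-\Psi_k\in\mathcal S$. By Rolle's theorem and induction on $d$, a non-zero member of $\mathcal S$ has at most $d-1$ zeros. Hence $m_{jk}\le d$, which is part~1.

For part~2, by Lemmas~\ref{lem:realize} and~\ref{lem:lines}, it suffices to find an admissible $\xi$ and a function $w\in\mathcal W_\xi$ with at least $n$ sign changes on $(\xi,\infty)$. For $a\ge0$, let $\mathcal V_a$ be the space of restrictions of the functions $\psi_\delta$ to $[a,\infty)$.

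\begin{lemma}\label{lem:dim}
If $\mathcal V_a$ has finite dimension $n'$, then it is the solution space of a real homogeneous linear differential equation of order $n'$ with constant coefficients. Moreover, $f$ is differentiable on $[a,\infty)$ and $f'\in\mathcal V_a$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:dim}. \end{proof}

If $\dim\mathcal V_\xi\ge n$, then $\dim\mathcal W_\xi\ge n+1$. There are then $n+1$ points of $(\xi,\infty)$ at which the values of $w\in\mathcal W_\xi$ can be prescribed freely, and alternating values give the required function. We distinguish two cases.
\begin{itemize}
\item \textbf{Case 1}: $f$ is constant on a maximal interval $[0,t_0]$ with $t_0>0$. Any $\xi\in(t_0/2,t_0)$ is admissible. Since $f$ is not analytic on $(\xi,\infty)$, Lemma~\ref{lem:dim} gives $\dim\mathcal V_\xi=\infty$.
\item \textbf{Case 2}: $f(t)>f(0)$ for all $t>0$. There are arbitrarily small admissible $\xi$, since otherwise $f(t)=f(2^{-i}t)\to f(0)$ for small $t$. If $\dim\mathcal V_0\ge n$, then $n$ of its members have a non-singular evaluation matrix at $n$ positive points. An admissible $\xi$ below these points has $\dim\mathcal V_\xi\ge n$. If instead $\dim\mathcal V_0<n\le d(f)$, the equation in Lemma~\ref{lem:dim} must have a non-real characteristic root $\zeta$. For any admissible $\xi$, the function $w(y)=\operatorname{Re}(e^{\zeta y}/\zeta)$ then lies in $\mathcal W_\xi$ and changes sign infinitely often.
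\end{itemize}
This proves part~2. The final assertions of the theorem follow from Theorem~\ref{th:main}.

\begin{remark}[Convexity Does Not Suffice]
The penalty $f(\Delta)=\Delta^2+\sin\Delta$ is increasing and strictly convex. Here $\mathcal V_0$ is finite-dimensional, so it contains $f'''=-\cos$ by Lemma~\ref{lem:dim}. Apply Lemma~\ref{lem:realize} with $\xi=1$, $g_1=0$ and $g_2=\sin$. In the resulting two-route system, every optimal deterministic stationary policy has infinitely many thresholds.
\end{remark}

\section{Satellite--Terrestrial Integrated Routes}
By Theorem~\ref{th:order}, the logarithmic and truncated exponential penalties admit no bound that is valid for all delay laws. For these penalties, we bound $m_{jk}$ through the crossings of the distribution functions. The next lemma is an instance of the variation-diminishing principle \cite{karlin}.

\begin{lemma}\label{lem:vd}
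Let $f$ be $\Delta^p$ with real $p>0$, or $\log(1+\Delta)$, or \eqref{eq:trunc}. Then $m_{jk}\le1+\SC(\bar Q_j-\bar Q_k)$. For \eqref{eq:trunc}, only sign changes on $(0,\Yc)$ need to be counted.
\end{lemma}
\begin{proof} See Appendix~\ref{app:vd}. \end{proof}

In \cite{source}, satellite delays are log-normal and terrestrial delays are gamma distributed.

\begin{theorem}\label{th:practical}
Let $f$ be one of the penalties in Lemma~\ref{lem:vd}, and let each of the $N\ge2$ routes have a gamma or log-normal delay. For all availability probabilities, energy costs and budgets, some deterministic stationary optimal policy satisfies
\[
K(\cR)\le8N-13\quad\text{in every state},\qquad \Kt\le3\binom N2 .
\]
If all delays belong to the same family, then $K(\cR)\le2N-2$ and $\Kt\le2\binom N2$.
\end{theorem}
\begin{proof}
These laws have positive densities and finite moments of all orders, so (A2) and (A3) hold. Consider two distinct laws, and write $\log(q_j(u)/q_k(u))$ as a function of $v=\log u$. It lies in the span of $\{1,v,e^v\}$ for two gamma laws, of $\{1,v,v^2\}$ for two log-normal laws, and of $\{1,v,v^2,e^v\}$ for a mixed pair. By Rolle's theorem, it has at most two, two and three zeros, respectively. The difference $\bar Q_j-\bar Q_k$ vanishes at $0$ and at $\infty$, so it has at least one sign change fewer than $q_j-q_k$. Lemma~\ref{lem:vd} gives $m_{jk}\le2$ within a family and $m_{jk}\le3$ across families. Theorem~\ref{th:main} now yields all the bounds except $8N-13$.

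Take the priority list of Theorem~\ref{th:main} and a state with $n_1\ge1$ gamma routes and $n_2\ge1$ log-normal routes. The first available route of family $i$ changes at most $\DS_2(n_i)-1=2n_i-2$ times. Together these are at most $2N-4$ points, which leave at most $2N-3$ intervals. On each interval, the two leading routes change order at most three times. Hence $K(\cR)\le(2N-4)+3(2N-3)=8N-13$. A state with only one family has $K(\cR)\le2N-2\le8N-13$.
\end{proof}

\section{Conclusion}
Under (A1)--(A3), the threshold structure of age-optimal routing does not require ordered penalties. Finitely many crossings of the expected penalty curves suffice, and the worst case in one availability state is exactly a Davenport--Schinzel number minus one. For a fixed penalty, the worst-case total is $d(f)\binom N2$.

Two finer quantities are not determined here. For a fixed penalty of order $3\le d<\infty$, the worst case in one state lies between $d(N-1)$ and $\DS_d(N)-1$. For $m\ge2$ and a prescribed number $P\ge3$ of persistent routes, the worst-case total lies between $mV(N,P)$ and $m\binom N2$.

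\appendices
\section{Proof of Lemma~\ref{lem:verify}}\label{app:verify}
For any policy, put $U_i=U(Y_i,\cR_i)$ and
\[
\gamma_i=\Gamma_{R_i}(X_i)-\theta X_i+A_{R_i}+b_{R_i}-U_i .
\]
By \eqref{eq:inner}, $\gamma_i\ge I_{R_i}(Y_i)-U_i\ge0$, and $\gamma_i=0$ under a greedy policy. Equation~\eqref{eq:acoe} gives
\[
\E\,\Gamma_{R_i}(X_i)=\theta\,\E X_i-c\,\E e_{R_i}+\E\gamma_i+\E U_i-\E U_{i+1}.
\]
The sequence $\E U_i$ is bounded by (A3). Sum over $i<n$ and use \eqref{eq:ratios}. The objective of any feasible policy is then at least
\begin{equation}\label{eq:gap}
\theta-c\Em+\limsup_n\frac{\sum_{i<n}\E\gamma_i}{\sum_{i<n}\E X_i}.
\end{equation}
Under a stationary policy, the law of $R_i$ converges by (A2). For the given greedy policy, both ratios in \eqref{eq:ratios} therefore converge, and its objective equals $\theta-c\Em$. This proves part~1.

Under a deterministic stationary policy, $\E[X_{i+1}\mid R_i=j]$ depends only on $j$. It is finite for every route that is ever used with positive probability, so $\E X_i$ is bounded. Suppose that, in some state, the policy fails to minimize the index on a subset of $J$ of positive measure. This subset has positive probability under every $Q_j$, so $\inf_{i\ge1}\E\gamma_i>0$. By \eqref{eq:gap}, the policy is not optimal.

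\section{Proof of Lemma~\ref{lem:solve}}\label{app:solve}
Fix $\theta\in\Theta$ and $c\in\mathbb R$, and write $\operatorname{sp}(v)=\max_rv_r-\min_rv_r$. For two offset vectors $b,b'$, we have $(Tb-Tb')_r=\int W\,dQ_r$. Here $W$ does not depend on $r$ and takes values between $\min_k(b_k-b'_k)$ and $\max_k(b_k-b'_k)$. By (A2),
\[
\operatorname{sp}(Tb-Tb')\le(1-\omega)\operatorname{sp}(b-b').
\]
Thus $b\mapsto Tb-(Tb)_1\mathbf 1$ is a contraction on $\{b:b_1=0\}$. Its fixed point $b^*$ satisfies $Tb^*=b^*+h(\theta,c)\mathbf 1$ for a scalar $h(\theta,c)$. The map $T$ is continuous in $(\theta,c)$ by dominated convergence, since $\Phi_k\le\Gamma_k$. The contraction factor is uniform, so $b^*$ and $h$ are continuous.

The map $T$ is monotone and commutes with adding constants. Comparing $b$ with $b^*$ at a largest and at a smallest coordinate of $b^*-b$ gives
\begin{equation}\label{eq:sandwich}
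\min_r(Tb-b)_r\le h(\theta,c)\le\max_r(Tb-b)_r\qquad\text{for every }b .
\end{equation}
For fixed $b$, the vector $Tb$ is non-increasing in $\theta$ and has slopes $e_r$ in $c$. By \eqref{eq:sandwich}, $h$ is non-increasing in $\theta$, and its difference quotients in $c$ lie in $[\min_re_r,\max_re_r]$. Hence $h(\theta,c)=0$ has a unique solution $c(\theta)$, which is continuous and non-decreasing.

Now take $b=0$ in \eqref{eq:sandwich}. At $\theta=0$ we have $A_r=0$, so $h(0,0)\ge0$. We next find $\theta_1\in\Theta$ with $\theta_1\ge\max_r\Psi_r(x_0)$ and $h(\theta_1,0)\le0$. If $f$ attains its supremum, take $\theta_1=\max f$, where all $\Phi_k$ vanish. Otherwise $\Psi_r<\sup f$ everywhere. As $\theta\uparrow\sup f$, we have $\E\max_k\Phi_k(Y^{(r)})\to0$, while $A_r$ is non-decreasing and eventually positive. Any sufficiently large $\theta_1\in\Theta$ then works. Finally, let $\theta_0\in[0,\theta_1]$ be a zero of $h(\cdot,0)$, and let $b(\theta)$ be the fixed point at $(\theta,c(\theta))$.

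\section{Proof of Lemma~\ref{lem:ref}}\label{app:ref}
Partition $[0,\infty)$ into consecutive intervals $J_1,\dots,J_L$ on each of which every difference $\Psi_j-\Psi_k$ is non-negative throughout or non-positive throughout. Pointwise comparison on $J_\ell$ is a total preorder of the routes. For $y\in J_\ell$, define $\lhd_y$ lexicographically. Compare first on $J_\ell$, then on $J_{\ell+1},\dots,J_L$, then on $J_{\ell-1},\dots,J_1$, and finally by route number. This is a strict total order, and it is consistent with the values $\Psi_r(y)$.

For a fixed pair, label each interval $+$, $-$ or $0$ by the sign of $\Psi_j-\Psi_k$, where $0$ means identically zero. Our rule replaces each $0$ by the next non-zero label, or by the last non-zero label if none follows. If all labels are $0$, the order is constant. No sign change is added, so the order changes at most $\SC(\Psi_j-\Psi_k)=m_{jk}-1$ times.

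\section{Proof of Lemma~\ref{lem:lines}}\label{app:lines}
Assign to each route a line $\ell_r(s)=u_rs+a_r$, with distinct slopes. Intermittent routes have slopes in $(-1,1)$ and arbitrary intercepts. Persistent routes have slopes in $[-1,1]$ that include $1$ and, if $P\ge2$, also $-1$. Their intercepts are $a_r=u_r^2+C$.

Among the persistent lines, line $r$ is the unique lowest at $s=-2u_r$. Their lower envelope therefore has $P-1$ vertices. For large $C$, each intermittent line crosses this envelope exactly $\min(2,P)$ times, and all $\binom{N-P}2$ crossings of intermittent lines lie strictly below it. Perturb the intercepts slightly so that distinct pairs of lines cross at distinct values of $s$.

We obtain $V(N,P)$ crossings. Each is a vertex of the lower envelope in the state formed by the persistent routes and the intermittent routes whose lines pass through it. Surround their $s$-coordinates by small disjoint closed intervals. At the two endpoints of each interval, the corresponding state has two different unique lowest lines.

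Choose $\eta>0$ so small that every $|w(z_i)|/\eta$ exceeds the absolute values of all these endpoints, and put $g_r=\ell_r(w/\eta)$. By the intermediate value theorem, each interval $(z_{i-1},z_i)$ contains $2V(N,P)$ successive points at which $w/\eta$ takes the endpoint values in monotone order. Consider the two consecutive points that belong to one crossing. In the corresponding state, the policy selects different routes almost everywhere near these two points, so it has a threshold strictly between them. This gives $n\,V(N,P)$ distinct thresholds.

\section{Proof of Lemma~\ref{lem:dim}}\label{app:dim}
Each $\psi_\delta$ is smooth, with $\psi_\delta'=-\psi_{\delta'}$. Thus differentiation maps $\mathcal V_a$ into itself. By the Cayley--Hamilton theorem, all members of $\mathcal V_a$ solve one constant-coefficient equation of order $n'$. Its solution space has dimension $n'$ and therefore equals $\mathcal V_a$.

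A finite-dimensional space of functions is closed under pointwise limits. Let $\phi$ be a smooth probability density with compact support in $(0,\varepsilon)$, and define $\delta$ by $-\delta'=\phi(\cdot-u)-\phi$. Letting $\varepsilon\to0$ shows that $f(\cdot+u)-f\in\mathcal V_a$ for every $u>0$. The integral of these functions over $u\in[0,1]$ also lies in $\mathcal V_a$. The identity
\[
f(y)=\int_y^{y+1}f-\int_0^1[f(y+u)-f(y)]\,du
\]
then shows that $f$ is continuously differentiable on $[a,\infty)$. Its difference quotients lie in $\mathcal V_a$, and so does their limit $f'$.

\section{Proof of Lemma~\ref{lem:vd}}\label{app:vd}
Put $D=\bar Q_j-\bar Q_k$. By Tonelli's theorem,
\[
\Psi_j(y)-\Psi_k(y)=\int_0^\infty f'(y+u)D(u)\,du ,
\]
and the integral converges absolutely. For the penalty \eqref{eq:trunc}, it equals
\[
a\alpha e^{\alpha y}\int_0^{(\Yc-y)^+}e^{\alpha u}D(u)\,du .
\]
A primitive that vanishes at $0$ has no more sign changes than its integrand. This proves the claim for \eqref{eq:trunc}.

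For the other penalties, the difference is a positive multiple of $\psi(v)=\int_0^\infty(v+u)^\rho D(u)\,du$, with $(v,\rho)=(y,p-1)$ or $(v,\rho)=(1+y,-1)$. By continuity, it suffices to consider $y>0$. We use the classical argument behind Descartes' rule of signs. We show that $\SC(\psi)\le\SC(D)$ by induction on $\SC(D)$, for all real $\rho$ and all continuous $D$ for which the integral converges absolutely.

The case $\SC(D)=0$ is immediate. Otherwise, choose $u_0>0$ at a boundary between two consecutive sign blocks of $D$. Then $(u_0-u)D(u)$ has one sign change fewer than $D$, and
\[
\frac{d}{dv}\big[(v+u_0)^{-\rho}\psi(v)\big]
=\rho\,(v+u_0)^{-\rho-1}\int_0^\infty(v+u)^{\rho-1}(u_0-u)D(u)\,du .
\]
The ratio $|u_0-u|/(v+u)$ is bounded in $u$, locally uniformly in $v>0$. This justifies the differentiation and shows that the new integral converges absolutely. By induction, the right-hand side has at most $\SC(D)-1$ sign changes. The mean value theorem then gives $\SC(\psi)\le\SC(D)$.

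\end{document}
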